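# The Exact Switching-Gain Price of Layer-by-Layer Adaptation in Deep Neuro-Adaptive Sliding Mode Control of Multi-Agent Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neuro-adaptive controllers often update only some layers at a time. This letter determines the exact worst-case cost of that practice in switching gain. Higher-order heterogeneous followers track a bounded leader using projected backpropagation, a switching term, and barrier feedback with an adaptive gain. Let $\epsilon$ bound the combined approximation error, Lipschitz disturbance and second-order Taylor remainder, and let $G$ bound the first-order effect of the weight errors. To every slotted open-loop layer schedule that forgets its remote past, deterministic schedules included, we assign a number $\chi\in[0,1]$, computed from a maximal cycle mean of ratios of activation probabilities. From any initial state inside the barrier, every switching gain above $\epsilon+\chi G$ gives almost sure asymptotic tracking with convergent weights and gains. This holds on every fixed leader-rooted digraph, which need not be known. For every smaller positive gain, there is a one-follower problem in which the adaptive gain diverges with high probability. Round robin has $\chi=1$, as does no adaptation at all. Round robin that repeats a slot at random, with any probability in $(0,1)$, has $\chi=0$.

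## I. Introduction

Teams of autonomous vehicles must often follow a leader without accurate models, using only measurements relative to their neighbors. Neural networks (NNs) are a standard way to compensate the unknown dynamics. On directed graphs, the local update laws of [2], [3] give ultimate boundedness, and the guaranteed error does not vanish even when the NN is exact [4]. Asymptotic results have been obtained for linear parameterizations, through immersion and invariance [4] or for a persistently exciting linear leader [5]. Barrier feedback gives prescribed error bounds without learning [6].

Deep neural networks (DNNs) are more expressive, but they cost more to adapt. For a single plant, the gradient law of [7] updates all layers simultaneously, and its switching gain covers the approximation error and the higher-order Taylor terms. The modular design of [8] lets switching signals choose which inner layers are updated, and [9] brings dropout into this framework.

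Chaudhari, Nath and Bera [1] carry the modular design over to directed teams, combining it with sliding mode control (SMC) and the restricted potential functions of [10]. Their switching signals are arbitrary. However, their gain condition makes the switching term dominate the whole ideal network, so it gives no credit for learning. Their controller also contains the inverse of the pinned Laplacian, and they leave unknown connectivity as future work.

This raises a basic question: under a given layer schedule, how much of the switching gain can learning replace?

The closest results that we know of come from outside feedback control. For least-mean-squares filters, periodic partial updating can diverge, and random partial updating was introduced as a remedy [11]. Conditions on relative update frequencies also occur in asynchronous stochastic approximation [12]. These works do not give a gain threshold. Nor do they treat our closed loop, in which the learning signal depends dynamically on the active layer and on the other agents.

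This letter makes three contributions.

1. We give a formula for the price $\chi$ of a forgetful schedule, and prove that $\epsilon+\chi G$ is the exact worst-case threshold for the switching gain of the projected gradient controller.
2. Sufficiency holds on every fixed leader-rooted digraph, for any slot length, without persistent excitation, leakage or a nonlocal correction. For Lipschitz disturbances, no gain condition involves the graph.
3. We characterize the forgetful schedules that cost nothing. Every deterministic schedule that turns a layer off at arbitrarily late times pays the full price.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\underline 1$ is the vector of ones, and $\mathbf e_j$ is the $j$-th unit vector. For vectors and matrices, $|\cdot|$ is taken entrywise. $\mathrm{SGN}$ is the set-valued signum, with $\mathrm{SGN}(0)=[-1,1]$. The dead zone is $\mathrm{dz}_a(y)=\mathrm{sgn}(y)\max\{|y|-a,0\}$.

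## II. Mathematical Preliminaries

The $N$ followers communicate over a fixed digraph with adjacency matrix $A=[a_{ij}]\ge0$, where $a_{ii}=0$, and Laplacian $L$. The pinning gains are $b_i\geq0$, and $H=L+\mathrm{diag}\{b_i\}$. Throughout, every follower is reachable from the leader. Then $H$ is a nonsingular M-matrix, which has the following properties.

**Lemma 1** ([13, Ch. 6]). $H^{-1}$ is entrywise nonnegative, so $q=H^{-\top}\underline1$ has positive entries. There is a positive diagonal matrix $P=\mathrm{diag}\{p_i\}$ such that $PH+H^\top P$ is positive definite.

For a user-defined $\mu_i>0$, we use the following restricted potential function and its derivative on $|r|<\mu_i$:

$$\Upsilon_i(r)=-\frac{\mu_i^2}{2}\log\Big(1-\frac{r^2}{\mu_i^2}\Big),\qquad \beta_i(r)=\frac{r}{1-r^2/\mu_i^2}.$$

Note that $\beta_i'\ge1$ and $\Upsilon_i(r)\le r\beta_i(r)$.

**Definition 1.** A *schedule* is a family of possibly random signals $s_{i,j}(t)\in\{0,1\}$ that are constant on the *slots* $[n\tau_i,(n+1)\tau_i)$, where $\tau_i>0$. Layer $j$ of agent $i$ is active when $s_{i,j}=1$. Put $\pi_{i,j}(t)=\mathbb E\,s_{i,j}(t)$, and let $\mathcal F_t$ be the history of all these signals on $[0,t)$. The schedule is *forgetful* if, for some function $\varphi$ with $\varphi(T)\to0$ as $T\to\infty$,

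$$\big|\mathbb E[s_{i,j}(t)\mid\mathcal F_{t-T}]-\pi_{i,j}(t)\big|\le\varphi(T)\quad\text{a.s., for all } i,j \text{ and } t\ge T. \tag{1}$$

Deterministic schedules are forgetful, with $\varphi=0$. So are schedules with independent slots, and those driven by finite irreducible aperiodic Markov chains, when the agents randomize independently.

**Definition 2.** Fix an agent with $J$ layers and drop its index. If $\liminf_{t\to\infty}\pi_j(t)=0$ for some $j$, the *price* of its schedule is $\chi=1$. Otherwise, set

$$c_{jl}=\limsup_{t\to\infty}\frac{\pi_j(t)}{\pi_l(t)},\qquad \Lambda=\max\big(c_{j_1j_2}c_{j_2j_3}\cdots c_{j_\ell j_1}\big)^{1/\ell},\qquad \chi=\frac{\Lambda-1}{\Lambda+1}. \tag{2}$$

The maximum is over all cycles of $\ell\geq 1$ distinct layers. Since $c_{jj}=1$, we have $\Lambda\ge1$.

## III. Multi-agent System Dynamics

As in [1], follower $i$ and the leader obey

$$\dot x_i^m=x_i^{m+1},\qquad \dot x_i^M=f_i(x_i,t)+u_i+\omega_i(t), \tag{3}$$

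$$\dot x_0^m=x_0^{m+1},\qquad \dot x_0^M=f_0(x_0,t), \tag{4}$$

for $m=1,\dots,M-1$. The functions $f_i$ and $f_0$ are unknown. Agent $i$ measures its own state and the synchronization errors

$$e_i^m=\sum_j a_{ij}(x_j^m-x_i^m)+b_i(x_0^m-x_i^m),\qquad m=1,\dots,M.$$

Split the disturbance as $\omega_i=\omega_i^L+\omega_i^R$, where the rough part $\omega_i^R$ may be zero. The signal that the DNN must compensate is

$$F_i(t)=f_i(x_0(t),t)-f_0(x_0(t),t)+\omega_i^L(t).$$

**Assumption 1.** The leader trajectory and the disturbances are deterministic, and $x_0$ and $\dot x_0$ are bounded. Each $f_i$ is measurable in $t$ and Lipschitz in $x$ on compact sets, uniformly in $t$. Each $F_i$ is Lipschitz. Each $\omega_i^R$ is measurable with $|\omega_i^R|\le\bar\omega_i$.

Define $\kappa=H^{-1}|H|\bar\omega\ge0$. If there is no rough part, we take $\bar\omega=0$, so that $\kappa=0$.

The objective is $x_i-x_0\to0$ with bounded gains and the smallest possible switching term.

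## IV. Controller Design

Choose a Hurwitz polynomial $s^{M-1}+\lambda_{M-1}s^{M-2}+\dots+\lambda_1$, and define the sliding variable

$$r_i=\sum_{m=1}^{M-1}\lambda_me_i^m+e_i^M.$$

Agent $i$ uses a DNN $\Phi_i(x,\theta)$ with $\theta=(\theta_1,\dots,\theta_J)$. The block $\theta_j$ holds the adapted weights of layer $j$ and ranges over a compact convex set $\Theta_{i,j}$. The output layer counts as one of the layers, and architectures may differ between agents. We require only that $\Phi_i$ and its layer gradients $\nabla_j\Phi_i$ be locally Lipschitz in $(x,\theta)$. This includes tanh networks of any depth.

**Assumption 2.** There are $\theta_i^*\in\Theta_i=\prod_j\Theta_{i,j}$ and constants $\epsilon_i,G_i$ with the following property. Put $g_{i,j}(x,\theta)=(\theta_j-\theta^*_{i,j})^\top\nabla_j\Phi_i(x,\theta)$. For all $t\geq0$ and $\theta\in\Theta_i$,

$$\Big|\Phi_i(x_0(t),\theta)-F_i(t)-\sum_jg_{i,j}(x_0(t),\theta)\Big|\le\epsilon_i,\qquad \sum_j|g_{i,j}(x_0(t),\theta)|\le G_i. \tag{5}$$

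**Remark 1.** Such constants exist whenever $F_i$ is bounded. The constant $\epsilon_i$ collects the approximation error, the Lipschitz disturbance and the Taylor remainder. It is the kind of quantity that the switching gain covers in the single-agent, all-layer theory [7]. For a smooth network and weight sets of radius $\rho$, the remainder is $O(\rho^2)$, whereas $G_i=O(\rho)$. The remainder vanishes if the adapted weights enter linearly.

The control law and update laws are

$$u_i=k_i\beta_i(r_i)+\gamma_i\,\mathrm{sgn}(r_i)-\Phi_i(x_i,\hat\theta_i), \tag{6}$$

$$\dot{\hat\theta}_{i,j}=\mathrm{proj}\big(-s_{i,j}(t)\,\Gamma_{i,j}\nabla_j\Phi_i(x_i,\hat\theta_i)\,r_i\big), \tag{7}$$

$$\dot k_i=\alpha_i|r_i|. \tag{8}$$

Here $\Gamma_{i,j}$, $\alpha_i$ and $k_i(0)$ are arbitrary positive scalars, and $\hat\theta_i(0)\in\Theta_i$. The operator $\mathrm{proj}$ projects onto the tangent cone of $\Theta_{i,j}$.

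Solutions are those of the associated differential inclusion, in which $\mathrm{sgn}(r_i)$ is a measurable selection $\sigma_i\in\mathrm{SGN}(r_i)$. Local existence is standard [14]. Solutions are continued from one slot boundary to the next, so the solution on $[0,t]$ is determined by $\mathcal F_t$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the schedule be forgetful, with price $\chi_i$ for agent $i$. Suppose that $|r_i(0)|<\mu_i$ and*

$$\gamma_i>\epsilon_i+\chi_iG_i+\kappa_i,\qquad i=1,\dots,N. \tag{9}$$

*Then the closed loop (3), (4), (6)–(8) has the following properties.*

1. *The solution exists for all time, $|r_i(t)|<\mu_i$, and the states $x_i$ stay in a compact set that does not depend on the realization of the schedule.*
2. *The gains converge almost surely, and $\mathbb E\,k_i(\infty)<\infty$.*
3. *Almost surely, the inputs are bounded, all weights converge, and $x_i(t)-x_0(t)\to0$.*
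4. *If $\omega^R=0$, then almost surely $\limsup_{t\to\infty}|\Phi_i(x_0(t),\hat\theta_i(\infty))-F_i(t)|\le\gamma_i$.*

*Proof.* The proof is given in Appendix I. ∎

Item 4 shows that the limiting network itself compensates $F_i$ to within $\gamma_i$, although its initial error may be as large as $\epsilon_i+G_i$. The next theorem shows that the threshold cannot be lowered for any forgetful schedule.

**Theorem 2.** *Fix a forgetful schedule for one agent, with price $\chi$. Fix $\epsilon\ge0$, $G>0$, $p\in(0,1)$, positive $\Gamma_j,\alpha,\mu$, and*

$$0<\gamma<\epsilon+\chi G.$$

*There are a problem with $N=M=1$ and $\omega^R=0$, a network that is linear in its adapted weights, and initial weights, such that Assumptions 1 and 2 hold with these $\epsilon,G$ and the following is true. If $r(0)=0$ and $k(0)$ is sufficiently large, then with probability at least $p$,*

$$k(t)\to\infty\qquad\text{and}\qquad\limsup_{t\to\infty}|\Phi(x_0(t),\hat\theta(t))-F(t)|>\gamma.$$

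*Proof.* The construction is given in Appendix II. ∎

When $0<\chi<1$, the failure does not come from starving a layer of data. Each input corrects one layer and damages the preceding layer on a cycle. The leader presents that input when the damaged layer is favored by the schedule. Summed around the cycle, the damage exceeds the correction.

**Corollary 1.** *A forgetful schedule has $\chi=0$ if and only if every $\liminf\pi_j$ is positive and every ratio $\pi_j(t)/\pi_l(t)$ converges. A deterministic schedule has $\chi=0$ if all layers are eventually always active, and $\chi=1$ otherwise.*

*Proof.* Suppose all lower limits are positive. If $\Lambda=1$, then $c_{jl}c_{lj}\le1$, so the upper and lower limits of $\pi_j/\pi_l$ agree. Conversely, if the ratios converge, every cycle product in (2) equals one. For a deterministic schedule, $\pi_j=s_j\in\{0,1\}$, which gives the last claim. ∎

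**Remark 2.** The schedule that never updates any layer also has $\chi=1$. For the gradient law, a guarantee covering arbitrary switching signals therefore requires the same gain as a frozen network, in the worst case allowed by (5).

## V. Examples

The following prices come directly from Definition 2, with $J\ge2$.

| Schedule | Price $\chi$ |
|---|---|
| All layers always active | $0$ |
| Independent, identically distributed masks with all $\pi_j>0$ | $0$ |
| One layer per slot, in a fresh uniformly random order each sweep | $0$ |
| Round robin, or the single sweep simulated in [1] | $1$ |
| Round robin that repeats the current layer with probability $a\in(0,1)$ | $0$ |
| Round robin on a fixed clock, overridden by a uniformly random layer with probability $a\in(0,1]$ | $\dfrac{J(1-a)}{J(1-a)+2a}$ |
| Output layer always active, and one inner layer active independently with probability alternating between $a$ and $a'$, $0<a<a'\le1$ | $\dfrac{\sqrt{a'}-\sqrt a}{\sqrt{a'}+\sqrt a}$ |

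In the fifth row, the active layer is an irreducible aperiodic Markov chain, so $\pi_j\to1/J$. In the sixth, $c_{jl}=1+J(1-a)/a$ for all $j\ne l$. The last expression has the form of Birkhoff's contraction coefficient [15].

For instance, take $J=7$, $\epsilon=0.1$ and $G=10$. The threshold for round robin is $10.1$. Overriding half of its slots at random lowers the threshold only to about $7.88$. Repeating a slot with probability $0.01$ lowers it to $0.1$, because the phase of the sweep is eventually forgotten.

## VI. Conclusion

For projected backpropagation under a forgetful open-loop schedule, with Lipschitz disturbances, the worst-case threshold for the switching gain is $\epsilon+\chi G$. Directed and unknown connectivity add nothing to this threshold, and updating one uniformly chosen layer at a time adds nothing either.

The switching gain must still cover the Taylor remainder. The limiting feedback gains may depend on the graph and the schedule, and the confining set depends on the graph. We have not settled the case of equality at the threshold, or whether the allowance $\kappa_i$ for rough disturbances is necessary.

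## Appendix I: Proof of Theorem 1

The positive constants $c,C$ may change from line to line. They may depend on the problem data, the law of the schedule and the initial conditions. They do not depend on time or on the realization. Differential relations hold almost everywhere. We often use the fact that an absolutely continuous function has zero derivative almost everywhere on its zero set.

Put $\tilde x_i=x_0-x_i$ and $\delta_i=\sum_{m<M}\lambda_m\tilde x_i^m+\tilde x_i^M$, so that $r=H\delta$. Define

$$\psi_i=k_i\beta_i(r_i)+\gamma_i\sigma_i,\qquad w_i=\Phi_i(x_0,\hat\theta_i)-F_i,$$

$$\nu_i=\sum_{m<M}\lambda_m\tilde x_i^{m+1}+f_i(x_0,t)-f_i(x_i,t)+\Phi_i(x_i,\hat\theta_i)-\Phi_i(x_0,\hat\theta_i).$$

Then

$$\dot r=H(w-\psi+\nu-\omega^R). \tag{10}$$

For an interval $I$, let $Q(I)=\sum_i\int_I|r_i|\,dt$, and write $Q_T=Q([0,T])$.

### Step 1: Confinement

The vector $\tilde x$ is the output of a stable linear system driven by $H^{-1}r$. As long as all $|r_i|<\mu_i$, it is therefore bounded by a constant, and

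$$\|\nu\|\le C\|\tilde x\|,\qquad \|\dot{\hat\theta}_i\|\le C|r_i|,\qquad \|w\|+\|\dot w\|\le C,\qquad \int_0^T\|\tilde x\|^2dt\le C(1+Q_T). \tag{11}$$

The last bound uses $r_i^2\le\mu_i|r_i|$.

Let $U=\sum_ip_i\big(k_i\Upsilon_i(r_i)+\gamma_i|r_i|\big)$. Since $k_i\Upsilon_i+\gamma_i|r_i|\le\mu_i|\psi_i|$, we have $U\le C\|\psi\|$ and $\dot k_i\Upsilon_i\le C|\psi_i|$. By (10) and Lemma 1,

$$\dot U=\psi^\top P\dot r+\sum_ip_i\dot k_i\Upsilon_i\le-c\|\psi\|^2+C\|\psi\|.$$

Thus $U$ decreases whenever it is large, and so $U\le C$. As $k_i\ge k_i(0)$, it follows that

$$\Upsilon_i(r_i)+|\beta_i(r_i)|\le C. \tag{12}$$

The gains grow at most linearly, so the solution is global. This proves item 1.

### Step 2: The feedback effort follows the network error

Put $\zeta_i=\mathrm{dz}_{\kappa_i}(w_i-\psi_i)$. We show that

$$\int_0^T\|\zeta\|^2dt\le C(1+Q_T). \tag{13}$$

Consider the Lur'e–Popov type integral

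$$E_i=\int_0^{r_i}\mathrm{dz}_{\kappa_i}\big(k_i\beta_i(y)+\gamma_i\,\mathrm{sgn}(y)-w_i\big)\,dy\ \ge\ -(|w_i|+\kappa_i)\mu_i.$$

The dead zone is odd and 1-Lipschitz. Hence, where $r_i\ne0$, (11) and (12) give

$$\dot E_i\le-\zeta_i\dot r_i+|r_i||\dot w_i|+\Upsilon_i\dot k_i\le-\zeta_i\dot r_i+C|r_i|.$$

This also holds almost everywhere on $\{r_i=0\}$, where $\dot E_i=\dot r_i=0$.

Write $w-\psi=\zeta+\zeta^0$. Then $|\zeta_j^0|\le\kappa_j$ for all $j$, and $\zeta_i^0=\kappa_i\,\mathrm{sgn}(\zeta_i)$ when $\zeta_i\ne0$. The off-diagonal entries of $H$ are nonpositive, so

$$\zeta_i(H\zeta^0)_i\ge|\zeta_i|(H\kappa)_i=|\zeta_i|(|H|\bar\omega)_i\ge\zeta_i(H\omega^R)_i.$$

By (10), it follows that $\zeta^\top P\dot r\ge\zeta^\top PH(\zeta+\nu)\ge c\|\zeta\|^2-C\|\nu\|^2$. Integrating $\sum_ip_i\dot E_i$ and using (11) proves (13).

### Step 3: Sensitivity to the recent schedule

**Lemma 2.** *For each $T_1>0$ there is a constant $C'$ with the following property. Let $I$ be an interval of length at most $T_1$ with left endpoint $a$. Then*

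$$k_i(a)\int_I|r_i|\,dt\le C'. \tag{14}$$

*If a second realization, whose signals are marked by primes, agrees with the first on $[0,a)$, then*

$$\sup_I\big(\|x-x'\|+\|\hat\theta-\hat\theta'\|\big)+k_i(a)\int_I|r_i-r_i'|\,dt\le C'\big(Q(I)+Q'(I)\big). \tag{15}$$

*Proof.* We use a discrete Kato inequality. Suppose $\dot z=-Hy+d$, where $\mathrm{sgn}(y_i)=\mathrm{sgn}(z_i)$ whenever $z_i\ne0$. Then $\frac{d}{dt}|z_i|=\mathrm{sgn}(y_i)\dot z_i$ and $\mathrm{sgn}(y_i)(Hy)_i\ge(H|y|)_i$. Since $q^\top H=\underline1^\top$,

$$\frac{d}{dt}\sum_iq_i|z_i|\le-\sum_i|y_i|+C\|d\|. \tag{16}$$

First take $z=r$ and $y=\psi$. Here $z$ and $d$ are bounded and $|y_i|\ge k_i(a)|r_i|$, which gives (14).

Next take $z=r-r'$ and

$$y_i=k_i\big(\beta_i(r_i)-\beta_i(r_i')\big)+\gamma_i(\sigma_i-\sigma_i').$$

Monotonicity gives the sign condition and $|y_i|\ge k_i(a)|z_i|$. The two solutions coincide at $a$. Therefore, on $I$,

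$$\|\hat\theta-\hat\theta'\|+\|k-k'\|\le C\big(Q(I)+Q'(I)\big),\qquad \|x(t)-x'(t)\|\le C\sup_{[a,t]}\|z\|.$$

Subtracting the two copies of (10) and using (12), we obtain

$$\|d(t)\|\le C\Big(\sup_{[a,t]}\|z\|+Q(I)+Q'(I)\Big).$$

Gronwall's inequality applied to (16) bounds $\sup_I\|z\|$ by $C'(Q(I)+Q'(I))$. Integrating (16) then bounds $\int_I|y_i|\,dt$ in the same way. ∎

### Step 4: Weighting the layers

Fix $i$ and omit it from layer quantities. Choose $\chi'>\chi_i$ such that

$$\eta=\gamma_i-\epsilon_i-\chi'G_i-\kappa_i>0.$$

We claim that there are constants $v_j\ge0$, a time $t_0$ and a deterministic function $\bar v$ such that

$$c\le\bar v(t)\le C,\qquad |v_j\pi_j(t)-\bar v(t)|\le\chi'\bar v(t)\qquad(t\ge t_0). \tag{17}$$

If $\chi_i=1$, take $v_j=0$ and $\bar v=1$.

Otherwise we use the classical diagonal scaling of max algebra [16]. Give the edge $j\to l$ the weight $c_{jl}/\Lambda$. Let $v_l$ be the largest product of weights along a walk ending at $l$, the empty walk included. It is finite, because every cycle has product at most one. By construction, $v_l\ge1$ and $v_l\ge v_jc_{jl}/\Lambda$. Hence

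$$\limsup_{t\to\infty}\frac{\max_jv_j\pi_j(t)}{\min_jv_j\pi_j(t)}\le\Lambda.$$

The midpoint $\bar v(t)$ of this maximum and minimum satisfies (17).

Let $V_i=\sum_jv_j\|\hat\theta_j-\theta_j^*\|^2/(2\Gamma_j)$, which is bounded. The projection cannot increase $\dot V_i$, so

$$\dot V_i\le-r_i\sum_jv_j\pi_jg_j(x_i,\hat\theta_i)-\xi_i,\qquad \xi_i=r_i\sum_jv_j(s_j-\pi_j)g_j(x_i,\hat\theta_i).$$

By (5) and (17), for $t\ge t_0$,

$$r_i\sum_jv_j\pi_jg_j(x_i,\hat\theta_i)\ge\bar v\big(r_iw_i-(\epsilon_i+\chi'G_i)|r_i|\big)-C|r_i|\|\tilde x\|.$$

The definition of $\zeta_i$ gives $r_iw_i\ge k_ir_i^2+(\gamma_i-\kappa_i)|r_i|-|r_i||\zeta_i|$. Using $\eta>0$ and completing the square, we obtain a constant $c_0>0$ such that

$$\dot V_i\le-c_0|r_i|+\frac{C}{k_i}\big(\|\zeta\|^2+\|\tilde x\|^2\big)-\xi_i\qquad(t\geq t_0). \tag{18}$$

We may take the same $t_0$ and $c_0$ for all agents.

### Step 5: Averaging over the schedule

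Fix a horizon $T$ and truncate all slots at $T$. Let $T_0$ and $K$ be constants to be chosen. For a slot $I$ of agent $i$, put $a=\inf I-T_0$ and $\hat I=[a,\sup I]$. Call $I$ *good* if $a\ge t_0$ and $k_i(a)\ge K$. This event belongs to $\mathcal F_a$.

Since $k_i$ is nondecreasing, the good slots form a terminal subinterval $\mathcal I_i$ of $[0,T]$, possibly empty. Applying (8) to the last slot that is not good gives

$$\int_{[0,T]\setminus\mathcal I_i}|r_i|\,dt\le K/\alpha_i+\mu_i(t_0+T_0+\tau_i). \tag{19}$$

Consider a good slot, and put

$$X=\int_Ir_i\,g_j(x_i,\hat\theta_i)\,dt,\qquad \bar X=\mathbb E[X\mid\mathcal F_a].$$

Let $X'$ be the value of $X$ for a conditionally independent continuation of the schedule from time $a$. The function $g_j$ is bounded and Lipschitz on the relevant compact set. Hence Lemma 2 gives

$$|X-X'|\le\frac{C'}{K}\big(Q(\hat I)+Q'(\hat I)\big).$$

Here and below, $C'$ may depend on $T_0$, but not on $K$ or $T$. By Jensen's inequality,

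$$\mathbb E\big[|X-\bar X|\,\big|\,\mathcal F_a\big]\le\frac{C'}K\,\mathbb E[Q(\hat I)\mid\mathcal F_a].$$

The factor $s_j-\pi_j$ is constant on $I$. Split $X=(X-\bar X)+\bar X$, apply (1) to the second term, and sum over $j$. This yields

$$\Big|\mathbb E\Big[\int_I\xi_i\,dt\,\Big|\,\mathcal F_a\Big]\Big|\le C_1\varphi(T_0)\,\mathbb E\Big[\int_I|r_i|\,dt\,\Big|\,\mathcal F_a\Big]+\frac{C'}K\,\mathbb E[Q(\hat I)\mid\mathcal F_a], \tag{20}$$

where $C_1$ does not depend on $T_0$ or $K$.

Fix $T_0$ so that $C_1\varphi(T_0)\le c_0/2$. Each time belongs to at most $T_0/\tau_i+2$ of the intervals $\hat I$. Integrate (18) over $\mathcal I_i$, take expectations, and use (11), (13) and (20). The result is

$$\frac{c_0}2\,\mathbb E\int_{\mathcal I_i}|r_i|\,dt\le C+\frac{C'}K\,(1+\mathbb E\,Q_T).$$

Combine this with (19) and sum over $i$. For $K$ large enough,

$$\mathbb E\,Q_T\le C''+\tfrac12\,\mathbb E\,Q_T,$$

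with $C''$ independent of $T$. Since $Q_T\le T\sum_i\mu_i$, the last term can be absorbed. Monotone convergence gives $\mathbb E\,Q_\infty\le2C''$.

### Step 6: Convergence

Item 2 now follows from (8).

Almost surely $Q_\infty<\infty$. On this event the weights have finite total variation by (11), and so they converge. The gains are bounded, so $u$ and $\dot r$ are bounded by (10) and (12). Barbalat's lemma gives $r\to0$, and hence $\tilde x\to0$. This proves item 3.

Finally, suppose $\omega^R=0$. Then $w_i=\dot\delta_i+\psi_i-\nu_i$, where $\delta_i$, $\nu_i$ and $k_i\beta_i(r_i)$ tend to zero. For every $\Delta>0$,

$$\limsup_{t\to\infty}\Big|\frac1\Delta\int_t^{t+\Delta}w_i\,dt'\Big|\le\gamma_i.$$

Since $w_i$ is Lipschitz, $\limsup|w_i|\le\gamma_i+C\Delta$. Letting $\Delta\to0$ and using the convergence of the weights proves item 4. ∎

## Appendix II: Proof of Theorem 2

We omit the agent index. Constants in this appendix do not depend on $k(0)$.

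### Step 1: The plant and the network

Take $b_1=1$, $\Theta_j=[-G,G]$, $\theta^*=0$ and $\hat\theta(0)=G\underline1$. Let

$$\Phi(x,\theta)=\sum_{j=1}^J\theta_jh_j(x),$$

where $h:\mathbb R\to\mathbb R^J$ is continuous and piecewise linear, $h(0)=0$, and $\sum_j|h_j|\le1$. This is a residual network whose $j$-th layer adds $\theta_jh_j(x)$ to a running sum, with $h_j$ a fixed combination of ReLU units.

The leader follows a bounded Lipschitz path $x_0=y(t)\ge0$. Set $f_1=f_0=\dot y(t)$ and $\omega=-\epsilon\min\{y,1\}$. Assumptions 1 and 2 hold, and $r=y-x_1$ satisfies

$$\dot r=-k\beta(r)-\gamma\sigma+\hat\theta^\top h(y-r)+\epsilon\min\{y,1\}. \tag{21}$$

The path is zero except for pulses placed in predetermined slots. A *pulse of type $m$* rises linearly from $0$ to the integer $m\geq1$ in time $\iota$, stays on this plateau for time $z_m$, and returns to $0$ in time $\iota$. It is contained in the first half of its slot.

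### Step 2: The effect of one pulse

Suppose that a pulse slot starts with $r=0$, weights $\theta$ and a large gain $k$. Put

$$w^0(t)=\theta^\top h(y(t))+\epsilon\min\{y(t),1\}.$$

By (21), $|r|\le(G+\epsilon)/k$ throughout the slot. The weights and the gain therefore change by $O(1/k)$. With $k$ denoting the gain at the start of the slot,

$$\dot r=-kr-\gamma\sigma+w^0+O(1/k).$$

The function $\bar r=\mathrm{dz}_\gamma(w^0)/k$ starts at zero and satisfies $w^0\in k\bar r+\gamma\,\mathrm{SGN}(\bar r)$ and $\dot{\bar r}=O(1/k)$. Monotonicity of $\mathrm{SGN}$ gives $\frac{d}{dt}|r-\bar r|\le-k|r-\bar r|+C/k$. Thus

$$r=\mathrm{dz}_\gamma(w^0)/k+O(k^{-2}). \tag{22}$$

After the pulse, $y=0$ and $|\hat\theta^\top h(-r)|\le C|r|\le\gamma/2$. Hence $r$ reaches zero before the slot ends, and stays there until the next pulse. Nothing adapts outside the pulse slots.

By (22), the increment of $\hat\theta_j$ before projection, for a pulse of type $m$, is

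$$\frac{s_j}{k}D_j^m(\theta)+O(k^{-2}),\qquad D_j^m(\theta)=-\Gamma_j\int h_j(y)\,\mathrm{dz}_\gamma(w^0)\,dt. \tag{23}$$

If the plateau value of $w^0$ exceeds $\gamma$ by a fixed amount, then the pulse increases $k$ by at least $c/k$. It is therefore enough to arrange that this happens at every one of infinitely many pulses, with probability at least $p$. Both conclusions of the theorem then follow.

### Step 3: Two degenerate cases

If $\gamma<\epsilon$, take $h=0$ and put a pulse of type 1 in every slot. The plateau value is $\epsilon>\gamma$.

If $\liminf\pi_j=0$ for some $j$, take $h(x)=\min\{\max\{x,0\},1\}\,\mathbf e_j$. Put pulses of type 1 in an infinite set of slots over which the probabilities $\pi_j$ sum to at most $1-p$. With probability at least $p$, layer $j$ is inactive in all of them, and no weight ever moves. The plateau value is then $G+\epsilon>\gamma$.

### Step 4: A cycle of layers with outward drift

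In the remaining case, $0<\chi<1$. Choose $\chi'\in(0,\chi)$ with

$$d=\epsilon+\chi'G-\gamma>0.$$

Relabel a maximizing cycle in (2) as $1,\dots,\ell$. Then $\ell\ge2$, and we read its indices modulo $\ell$. For each $m$, choose a limit point $\pi^m$ of the vector $\pi(t)$ such that $\pi^m_m/\pi^m_{m+1}=c_{m,m+1}$. Set

$$h(m)=\frac{1+\chi'}2\,\mathbf e_{m+1}-\frac{1-\chi'}2\,\mathbf e_m,\qquad m=1,\dots,\ell.$$

Interpolate linearly on $[0,\ell]$, and extend $h$ by constants. At $\theta=G\underline1$, every plateau value equals $\gamma+d$.

Choose positive durations $z_j\le\tau/4$ such that

$$\pi_j^jz_j=\Lambda\,\pi_j^{j-1}z_{j-1},\qquad j=1,\dots,\ell.$$

These equations are consistent around the cycle, because $\prod_mc_{m,m+1}=\Lambda^\ell$. For $j\le\ell$, as $\iota\to0$,

$$\sum_m\pi_j^mD_j^m(G\underline1)\ \longrightarrow\ \frac{\Gamma_jd}{2}\,\pi_j^{j-1}z_{j-1}\big[(1-\chi')\Lambda-(1+\chi')\big].$$

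This limit is positive, because $\chi'<(\Lambda-1)/(\Lambda+1)$. On average, every weight on the cycle is pushed away from its ideal value.

Fix a small $\iota$. By continuity, there are $\varrho\in(0,G/2)$ and $c_1>0$ such that, throughout $\mathcal C=[G-2\varrho,G]^J$, all plateau values exceed $\gamma+d/2$ and

$$\sum_m\pi_j^mD_j^m(\theta)\ge3c_1,\qquad j\le\ell. \tag{24}$$

Weights with $j>\ell$ never move.

Arrange the pulses in rounds $n=0,1,\dots$, each containing one pulse of each type. Let $\mathcal G_n$ be the history at the end of round $n-1$, with $\mathcal G_0$ trivial. Let $\theta^{(n)}$ and $k_n$ be the weights and gain at that time.

Place each pulse of type $m$ long after the previous pulse, in a slot where $\pi(t)$ is close to $\pi^m$. By (1), this can be done so that (24) still holds, with $2c_1$ on the right, when each $\pi_j^m$ is replaced by the corresponding activation probability conditional on $\mathcal G_n$. The resulting leader path is deterministic and does not depend on $k(0)$.

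### Step 5: The weights remain trapped

Let $X_{j,n}$ be the increment of $\hat\theta_j$ over round $n$, before projection. Each $D_j^m$ is Lipschitz in $\theta$, and the weights and gain change by $O(1/k_n)$ within a round. For large $k_0$, (22)–(24) therefore give, whenever $\theta^{(n)}\in\mathcal C$,

$$|X_{j,n}|\le\frac C{k_n},\qquad \mathbb E[X_{j,n}\mid\mathcal G_n]\ge\frac{c_1}{k_n},\qquad k_{n+1}^2\ge k_n^2+c_2, \tag{25}$$

for some $c_2>0$. Let $n^*$ be the first $n$ with $\theta^{(n)}\notin\mathcal C$. For $n\le n^*$, we have $k_n\ge\underline k_n:=\sqrt{k_0^2+c_2n}$.

Recall that $e^{-x}\le1-x+x^2$ for $|x|\le1$. By (25), there is $c_3>0$ such that, for each fixed $n'$, the process

$$\exp\Big(-c_3\underline k_{n'}\sum_{n'\le l<\min\{n,n^*\}}X_{j,l}\Big),\qquad n\ge n',$$

is a supermartingale. By the maximal inequality for nonnegative supermartingales, the probability that this sum ever falls below $-\varrho$ is at most $e^{-c_3\varrho\underline k_{n'}}$.

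Take $k_0$ so large that no weight travels as far as $\varrho$ within one round. Suppose that $n^*<\infty$, with $\theta_j^{(n^*)}<G-2\varrho$. Let $n'-1$ be the last round before $n^*$ during which $\hat\theta_j$ takes the value $G$. It exists because $\hat\theta_j(0)=G$.

Then $\theta_j^{(n')}\ge G-\varrho$, and the projection does not act on $\hat\theta_j$ in rounds $n',\dots,n^*-1$. Hence $\sum_{n'\le l<n^*}X_{j,l}<-\varrho$. A union bound over $j$ and $n'$ yields

$$\mathbb P(n^*<\infty)\le\ell\sum_{n'\ge0}\exp\Big(-c_3\varrho\sqrt{k_0^2+c_2n'}\Big).$$

The right side tends to zero as $k_0\to\infty$. On the event $n^*=\infty$, every plateau value exceeds $\gamma+d/4$ when $k_0$ is large. This is what Step 2 requires. ∎
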